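# Rank and corank thresholds for vector-linear function computation over three-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which vector-linear targets the zero-error computing capacity of a three-layer network can be determined when the source-access pattern is arbitrary. For linear codes, we settle this for every fixed rank $k$ and every fixed corank $s-k$, where $s$ is the number of sources. Rank one is classical. For corank at most two, we reduce the choice of a global row space to a finite linear program. The linear capacity is then rational, attained, and computable in polynomial time. For every fixed rank at least two, and for every fixed corank at least three, it is undecidable whether the linear capacity reaches a given integer, the field being part of the input. For fixed rank, the same hard networks serve all MDS targets. Undecidability also holds for two parities over the binary field. Over prime fields, we extend these undecidability results to arbitrary nonlinear codes by means of the polynomial Freiman–Ruzsa theorem.

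**Index Terms.** Network function computation, three-layer network, MDS target, matrix pencil, undecidability, polynomial Freiman–Ruzsa theorem.

## I. Introduction

In many distributed systems, each worker holds part of the data and a server needs a few linear combinations of all of it. A three-layer network models this situation. There are $s$ sources and $m$ middle nodes, and node $v_i$ observes the sources in a set $\Sigma_i$. A single sink must compute $T\mathbf x$ for a prescribed matrix $T\in\mathbb F_q^{k\times s}$. The computing capacity is the supremum of the number of evaluations per network use.

For $k=1$ and $k=s$, the capacity equals the cut-set bound [2], [5]. Between these extremes, exact results have required special access patterns or very few sources [1], [5]. Xu and Ge [1] recently divided the linear coding problem into two parts. The inner part is to find the least load at which a given row space can be delivered to the sink, and they solved it exactly. The outer part is to choose that row space, over all block lengths. They solved it for many maximum distance separable (MDS) targets under cyclic access. They then asked for a method that handles general access systems, and for further classes of targets on which the outer problem is tractable.

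We answer these questions for the classes defined by the rank $k$ or by the corank $s-k$. There are natural reasons to expect both kinds of classes to be easy. When the rank is two, the sink needs only two symbols per instance, and generic coefficients seem to leave no structure in which to hide a hard problem. When the corank is fixed, the row space is described by a bounded number of matrices, however large the network is. Nevertheless, tractability ends after rank one and after corank two.

Our contributions are the following.

1) **Corank two.** For every target of corank two and every access system, an optimal row space over $\mathbb F_{q^2}$ is a direct sum of copies of at most $2s+1$ explicit blocks. The linear capacity over $\mathbb F_q$ is given by a linear program that can be solved in polynomial time (Theorem 3).

2) **Fixed rank.** For every fixed $k\ge2$, it is undecidable whether the linear capacity of a rank-$k$ MDS target equals the cut-set bound. The networks in the reduction do not depend on the field or on the MDS coefficients, so genericity does not help. The problem is also undecidable for rank-two targets over $\mathbb F_2$ (Theorems 4 and 6).

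3) **Fixed corank.** For every fixed corank at least three, it is undecidable whether the linear capacity reaches a given integer. Here the targets are not MDS, and the field grows with the instance (Theorems 5 and 6).

4) **Nonlinear codes.** Over prime fields, 2) and 3) also hold for the capacity of arbitrary zero-error codes. As a consequence, there are rank-two instances whose capacity equals the cut-set bound but is attained by no code (Corollary 1).

Section II fixes the model and discusses earlier work. Section III treats corank two. Section IV formulates an undecidable problem about subspaces, which Sections V and VI embed in networks of fixed rank and of corank three. Section VII states the resulting classification, and Section VIII concludes.

*Notations.* We write $[a]=\{1,\dots,a\}$. The $j$-th column of $T$ is $\mathbf t_j$, and $T_A$ consists of the columns indexed by $A$. For subspaces $A_e$ of a common space, $A_S\triangleq\sum_{e\in S}A_e$. Logarithms and entropies are to base $q$. A statement containing $o(n)$ refers to a sequence of objects along which $n\to\infty$, with the network and the field fixed.

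## II. Model and Preliminaries

### A. Three-layer networks and linear codes

Let $T\in\mathbb F_q^{k\times s}$ have rank $k\ge1$, and let $\Sigma=(\Sigma_1,\dots,\Sigma_m)$ be subsets covering $[s]$. For $A\subseteq[s]$, let $\Gamma(A)$ be the set of nodes that observe a source in $A$. The target is *MDS* if any $k$ of its columns are independent.

In an $(\ell,n)$ code, source $j$ holds $\mathbf x_j\in\mathbb F_q^\ell$, and node $v_i$ sends $n$ symbols that depend only on $(\mathbf x_j)_{j\in\Sigma_i}$. For every input, the sink must recover $\sum_j\mathbf t_j\otimes\mathbf x_j$. The capacity $C(T,\Sigma)$ is the supremum of $\ell/n$ over all codes, and $C_{\rm lin}(T,\Sigma)$ is the supremum over $\mathbb F_q$-linear codes. The cut-set bound [2] gives
$$C_{\rm lin}\le C\le\overline C\triangleq\min_{A:\,T_A\ne0}\frac{|\Gamma(A)|}{{\rm Rank}(T_A)}.$$

Let $\mathscr E_A$ be the space of vectors in $\mathbb F_q^{s\ell}$ supported on the sources in $A$. For a subspace $\mathscr W\subseteq\mathbb F_q^{s\ell}$ and $B\subseteq[m]$, put
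$$\rho_{\mathscr W}(B)\triangleq\dim\sum_{i\in B}(\mathscr W\cap\mathscr E_{\Sigma_i}).$$

**Theorem 1** (Xu and Ge [1, Theorems 3 and 4]). *Linear $(\ell,n)$ codes correspond to matrices $E$ with $m$ blocks of $n$ rows, block $i$ being supported on $\Sigma_i$, such that $\ker E\subseteq\ker(I_\ell\otimes T)$. A space $\mathscr W\supseteq{\rm Row}(I_\ell\otimes T)$ is the row space of such a matrix if and only if*
$$\dim\mathscr W-\rho_{\mathscr W}(B)\le(m-|B|)n\qquad\text{for all }B\subseteq[m].\tag{1}$$

The kernel condition says that $DE=I_\ell\otimes T$ for some decoder $D$. Let $V_i$ be the span of the columns of $D$ that belong to $v_i$. Reading the factorization by columns, a linear code exists if and only if there are subspaces $V_i\subseteq\mathbb F_q^k\otimes\mathbb F_q^\ell$ of dimension at most $n$ with
$$\mathbf t_j\otimes\mathbb F_q^\ell\subseteq V_{\Gamma(j)}\qquad\text{for all }j\in[s].\tag{2}$$

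**Remark 1.** In [1], each source-to-middle edge also carries only $n$ symbols. This does not restrict linear codes, so the capacity in that model lies between $C_{\rm lin}$ and $C$. Our converses allow unrestricted source edges and our constructions are linear. All results below therefore hold in both models.

**Remark 2.** *Duplicating* a source means adding a source with the same column and the same neighbors. This raises the corank by one and changes neither $C$ nor $C_{\rm lin}$. In one direction the nodes add the two messages before encoding. In the other, the duplicate is fixed to zero.

### B. Weighted nodes and approximate subspaces

A node of *weight* $w\in\mathbb Z_{\ge0}$ stands for $w$ middle nodes with the same access set. In our networks, every source is observed by a node of positive weight.

**Lemma 1.** *Let $R$ be a positive integer.*

1) *If $C\ge R$, there is a sequence of codes with $\ell=Rn$ in which each node of weight $w$ sends at most $wn+o(n)$ symbols. If $C_{\rm lin}\ge R$, these codes can be taken linear.*

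2) *If there is a sequence of linear codes with $\ell=Rn+o(n)$ in which each node of weight $w\ge0$ sends at most $wn+o(n)$ symbols, then $C_{\rm lin}\ge R$.*

*Proof:* For 1), repeat an $(\ell_0,n_0)$ code of rate at least $R-\varepsilon$ exactly $Rt$ times, put $n=t\ell_0$, and let $\varepsilon\to0$ and $t\to\infty$. For 2), write each of the $o(n)$ excess linear forms as a sum of at most $s$ forms in single sources. Give each summand to a node of positive weight that observes its source. The result is a linear $(\ell,n+o(n))$ code. ∎

The following theorem of Gowers, Green, Manners and Tao will let us extract subspaces from nonlinear codes.

**Theorem 2** ([15, Theorem 1.1]). *Let $p$ be prime, and let $\mathcal A$ be a nonempty subset of a finite $\mathbb F_p$-vector space with $|\mathcal A+\mathcal A|\le K|\mathcal A|$. Then $\mathcal A$ is covered by $(2K)^{O(p^3)}$ cosets of a subspace of size at most $|\mathcal A|$.*

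**Lemma 2.** *Let $q$ be prime. Suppose that subsets $\mathcal A,\mathcal B$ of an $\mathbb F_q$-vector space satisfy $|\mathcal A|,|\mathcal B|\ge q^{an-o(n)}$ and $|\mathcal A+\mathcal B|\le q^{an+o(n)}$. Then the span of $\mathcal A$ has a subspace of dimension $an+o(n)$, one of whose cosets contains $q^{an-o(n)}$ elements of $\mathcal A$.*

*Proof:* Put $K=|\mathcal A+\mathcal B|/|\mathcal B|=q^{o(n)}$. The Plünnecke–Ruzsa inequality [16, Ch. 6] gives $|\mathcal A+\mathcal A|\le K^2|\mathcal B|\le q^{o(n)}|\mathcal A|$. Apply Theorem 2 in the span of $\mathcal A$ and take the coset containing the most elements of $\mathcal A$. ∎

### C. Related models and prior results

*1) Vector-linear computation:* The cut-set bound was strengthened in [3], but the two bounds agree for MDS targets on three-layer networks [1, Lemma 3]. Appuswamy and Franceschetti [4] studied rate-one linear solvability, including targets of corank one. Guang *et al.* [5] determined the capacity for three sources. Linearly separable computation considers random demands under cyclic assignments [6], [7] or arbitrary assignments [8].

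Sun [9], [10] related a model in which users observe linear functions of the data to the representation theory of subspace configurations. There the type of the classification problem is governed by the number of users. In Section III the number of nodes is arbitrary, and the object being classified is the code. Sun [9] also used sumset inequalities in a converse, and showed in that model that codes linear over a subfield can outperform $\mathbb F_q$-linear codes.

*2) Undecidability:* Li [12] proved that network coding solvability is undecidable. The closest work to our negative results is that of Kühne and Yashfe [11]. They proved that approximate representability of matroids by subspaces is undecidable, and hence so is approximate linear network coding. Section IV is a self-contained version of their group-theoretic argument. Reductions of general network coding to restricted problems, such as two-unicast networks [13] and sum-networks [20], use several sinks and networks of unrestricted depth. Our reductions use one sink, one coding layer and a target of fixed rank or corank, and over prime fields their converses cover nonlinear codes.

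## III. Optimal Row Spaces for Targets of Corank Two

In this section $k=s-2$. We describe a row space by its orthogonal complement, which is a matrix pencil, and show that only finitely many indecomposable pencils are needed.

### A. The linear program

Let the rows of $G=(g_{aj})\in\mathbb F_q^{2\times s}$ form a basis of $\ker T$, and let $\mathbf g_j$ be its $j$-th column. For a field $\mathbb F\supseteq\mathbb F_q$, define
$$\pi_j:\mathbb F^\ell\oplus\mathbb F^\ell\to\mathbb F^\ell,\qquad\pi_j(\mathbf u_1,\mathbf u_2)=g_{1j}\mathbf u_1+g_{2j}\mathbf u_2 .$$
A *kernel space of length $\ell$* is a subspace $N\subseteq\mathbb F^\ell\oplus\mathbb F^\ell$. Put
$$\widehat N\triangleq\{(\pi_1\mathbf v,\dots,\pi_s\mathbf v):\mathbf v\in N\},\qquad\mathscr W_N\triangleq\widehat N^\perp .$$
The spaces $\mathscr W_N$ are exactly the spaces that contain ${\rm Row}(I_\ell\otimes T)$. The *deficit* of $N$ is
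$$\delta_N(B)\triangleq\dim\mathscr W_N-\rho_{\mathscr W_N}(B).$$

**Definition 1.** The list $\mathfrak B$ of *basic blocks* consists of the following kernel spaces over $\mathbb F_{q^2}$.

1) The zero space of length one.

2) The lines $\ker\pi_j$ of length one, for $\mathbf g_j\ne0$.

3) The line $N_*$ of length one spanned by $(1,\omega)$, for a fixed $\omega\in\mathbb F_{q^2}\setminus\mathbb F_q$.

4) For $1\le\ell\le s-1$, the $(\ell+1)$-dimensional space
$$N_\ell\triangleq\big\{\big((z_0,\dots,z_{\ell-1}),(z_1,\dots,z_\ell)\big)\big\}.$$

Thus $|\mathfrak B|\le2s+1$. We write $\ell_N$ for the length of $N$.

**Theorem 3.** *Let $T$ have corank two and let $\Sigma$ be arbitrary. Then $1/C_{\rm lin}(T,\Sigma)$ is the least $\lambda$ for which there are real numbers $\mu_N\ge0$, $N\in\mathfrak B$, with*
$$\sum_{N\in\mathfrak B}\mu_N\ell_N=1,\qquad\sum_{N\in\mathfrak B}\mu_N\delta_N(B)\le(m-|B|)\lambda\quad\text{for all }B\subseteq[m].\tag{3}$$
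*The linear capacity is rational, is attained by an $\mathbb F_q$-linear code, and can be computed in polynomial time.*

### B. Reduction to the basic blocks

Put $Z_j\triangleq N\cap\ker\pi_j$. The *type* of $N$ consists of its length and the isomorphism class of the arrangement $(N;Z_1,\dots,Z_s)$.

**Lemma 3.** *For $B\subseteq[m]$, let $\mathscr M_B$ be the space of tuples $(\mathbf v_i)_{i\in B}\in N^B$ such that $\mathbf v_i-\mathbf v_{i'}\in Z_j$ whenever $j\in\Sigma_i\cap\Sigma_{i'}$. Then*
$$\delta_N(B)=\ell\Big(s-\Big|\bigcup_{i\in B}\Sigma_i\Big|\Big)+\dim\mathscr M_B-\sum_{i\in B}\dim\bigcap_{j\in\Sigma_i}Z_j-\dim N,\tag{4}$$
*where an empty intersection means $N$. In particular, $\delta_N$ depends only on the type of $N$, is additive over direct sums, and is unchanged by field extension.*

*Proof:* The orthogonal complement of $\mathscr W_N\cap\mathscr E_{\Sigma_i}$ consists of the inputs that agree on $\Sigma_i$ with some element of $\widehat N$. Let $\mathscr X$ be the intersection of these complements over $i\in B$. Then $\delta_N(B)=\dim\mathscr X-\dim N$.

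The sources not observed by $B$ are unconstrained in $\mathscr X$. On the other sources, the elements of $\mathscr X$ are obtained from the tuples in $\mathscr M_B$ by setting $\mathbf x_j=\pi_j\mathbf v_i$ for $j\in\Sigma_i$. This map has kernel $\prod_{i\in B}\bigcap_{j\in\Sigma_i}Z_j$, which gives (4). ∎

**Lemma 4.** *Over the algebraic closure of $\mathbb F_q$, every kernel space has the type of a direct sum of basic blocks.*

*Proof:* Sources with $\mathbf g_j=0$ have $Z_j=N$ in every kernel space, so we may ignore them. Apply the Kronecker normal form [17, Ch. XII] to the two coordinate projections $N\to\mathbb F^\ell$. They have no common kernel. After a change of basis in $\mathbb F^\ell$, which preserves the type, $N$ is therefore a direct sum of spaces of the following three kinds, each of some length $\ell\ge1$.

*First kind.* The dimension is $\ell-1$, and every nontrivial combination of the projections is injective. All $Z_j$ vanish. The type is that of one zero block and $\ell-1$ copies of $N_*$.

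*Second kind.* The dimension is $\ell$, and the pencil is a Jordan block. One combination of the projections, up to scalars, has a one-dimensional kernel, and the others are bijective. If that combination is some $\pi_j$, the type is that of the line $\ker\pi_j$ and $\ell-1$ copies of $N_*$. Otherwise it is that of $\ell$ copies of $N_*$.

*Third kind.* The space is $N_\ell$, now with any $\ell\ge1$. The line $Z_j$ is spanned by the vector with $z_t=(-g_{1j})^tg_{2j}^{\ell-t}$. Hence $Z_j=Z_{j'}$ exactly when $\mathbf g_j$ and $\mathbf g_{j'}$ are parallel. For $\ell\ge s-1$, the distinct lines among the $Z_j$ are independent by the Vandermonde determinant. For $\ell\ge s$, the type of $N_\ell$ is thus that of $N_{s-1}$ and $\ell-s+1$ copies of $N_*$. ∎

*Proof of Theorem 3:* Consider a linear $(\ell,n)$ code with row space $\mathscr W_N$. By Lemmas 3 and 4, the pair $(\ell,\delta_N)$ is a nonnegative integer combination of the corresponding pairs of the basic blocks. Dividing by $\ell$ and using (1) gives a solution of (3) with $\lambda=n/\ell$.

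Conversely, (3) is feasible, because the zero block satisfies it with $\lambda=s$. The constraint for $B=\emptyset$ forces $\lambda\ge k/m$. Choose a rational optimal solution and a common denominator $\ell$. The direct sum of $\ell\mu_N$ copies of each block $N$ satisfies (1) with $n=\ell\lambda$. Theorem 1 gives an $(\ell,n)$ code over $\mathbb F_{q^2}$. Since $T$ has entries in $\mathbb F_q$, expanding symbols in a basis gives an $\mathbb F_q$-linear $(2\ell,2n)$ code.

Finally, each coefficient of (3) is a polynomially bounded integer, computed from (4) by Gaussian elimination over $\mathbb F_q$. Each $\rho_{\mathscr W}$ is submodular. For $\mu\ge0$, the function
$$B\mapsto(m-|B|)\lambda-\sum_N\mu_N\delta_N(B)$$
is therefore submodular. Submodular minimization provides a polynomial-time separation oracle, and the ellipsoid method solves (3) in polynomial time [18]. ∎

The next example shows that the longest block cannot be omitted.

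**Example 1.** Let $m=s\ge4$, let $\Sigma_i=\{i,i+1\}$ cyclically, and let $T$ be MDS of rank $s-2$. In $N_{s-1}$, the lines $Z_1,\dots,Z_s$ are independent. If $B\ne[s]$ consists of $a$ maximal arcs, then (4) gives
$$\delta(B)=(s-1)(s-|B|-a)+\big(a(s-1)+|B|\big)-s=(s-2)(s-|B|).$$
Also $\delta([s])=0$. This block therefore attains the cut-set bound $(s-1)/(s-2)$.

For $\ell<s-1$, we have $\delta_{N_\ell}([s])=s-\ell-1>0$, so $N_\ell$ cannot occur in (3). The remaining blocks have $\delta(\emptyset)\ge s-1$. Without $N_{s-1}$, the rate is thus at most $s/(s-1)$.

## IV. Subspace Configurations and the Word Problem

Both of our reductions start from the following approximate incidence problem. Points are represented by spaces of dimension about $2n$, collinear triples span about $4n$ dimensions, and the whole plane has dimension about $6n$.

**Definition 2.** A *configuration* $\mathfrak P=(P,\mathcal D,\mathcal S,\beta)$ consists of a finite set $P$ of points, a family $\mathcal D$ of three-element subsets called triples, a family $\mathcal S$ of nonempty subsets, and a map $\beta:\mathcal S\to\{2,\dots,6\}$. We require that $\mathcal S$ contain every singleton with $\beta=2$, every pair inside a triple with $\beta=4$, and $P$ with $\beta=6$.

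The configuration is *realizable over $\mathbb F$* if there is a sequence of families $(A_e)_{e\in P}$ of subspaces of $\mathbb F$-vector spaces such that, for all $e\in P$, $D\in\mathcal D$ and $S\in\mathcal S$,
$$\dim A_e\le2n+o(n),\qquad\dim A_D\le4n+o(n),\qquad\dim A_P\le6n+o(n),\tag{5}$$
$$\dim A_S\ge\beta(S)n-o(n).\tag{6}$$

Kharlampovich [19] constructed a finitely presented solvable group whose word problem is undecidable. We fix such a group $\mathsf G$. The next lemma follows the Dowling geometry method of [11].

**Lemma 5.** *From a word $w$ in the generators of $\mathsf G$, one can compute a configuration $\mathfrak P_w$ with the following properties.*

1) *Every point lies in at least two triples, and the points have an explicit two-coloring with no monochromatic triple.*

2) *If $w\ne1$ in $\mathsf G$, then $\mathfrak P_w$ is realizable over every field. If $w=1$, it is realizable over no field.*

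*Proof:* Add generators for the identity, for inverses, and for the prefixes of $w$ and of the relators. This gives a finite presentation in which every relation has the form $ab=c$ for generators $a,b,c$. The identity and the given word are represented by distinct symbols $\iota$ and $w$. Include the relations $a\iota=a$ and $\iota a=a$ for every generator $a$.

The points are $1,2,3$, together with $a_{12},a_{23},a_{13}$ for every generator $a$. The triples are the sets $\{i,j,a_{ij}\}$, and the sets $\{a_{12},b_{23},c_{13}\}$ for the relations $ab=c$. In addition to the required members of $\mathcal S$, set
$$\beta(\{1,2,3\})=6,\qquad\beta(\{\iota_{12},w_{12}\})=3.$$
Property 1) holds, with one color for $3$ and all $a_{12}$, and the other color for the remaining points.

Let $A_1,A_2,A_3$ be independent copies of $\mathbb F^d$. For an invertible matrix $M$, put
$$A_{ij}(M)\triangleq\{\mathbf v^{(i)}-(\mathbf vM)^{(j)}:\mathbf v\in\mathbb F^d\},$$
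where the superscript indicates the copy. Elimination gives
$$\begin{aligned}\dim\big(A_{12}(M)+A_{23}(M')+A_{13}(M'')\big)&=2d+{\rm Rank}(MM'-M''),\\ \dim\big(A_{12}(M)+A_{12}(M')\big)&=d+{\rm Rank}(M-M').\end{aligned}\tag{7}$$

Suppose that $w\ne1$. The group $\mathsf G$ is infinite and, being solvable, amenable. Hence it has finite subsets $\Omega$ of size $n\to\infty$ with $|\Omega a\setminus\Omega|=o(n)$ for every generator $a$. Extend right multiplication by $a$, where it stays in $\Omega$, to a permutation of $\Omega$. Acting on two copies of $\Omega$ gives permutation matrices $M_a$ of order $d=2n$, with $M_\iota=I$ and ${\rm Rank}(M_aM_b-M_c)=o(n)$ for every relation. The permutation $M_w$ has $o(n)$ fixed points, and so at most $n+o(n)$ cycles. Thus ${\rm Rank}(M_w-I)\ge n-o(n)$ over every field. By (7), the spaces $A_{a_{ij}}=A_{ij}(M_a)$ give a realization. In it, any two spaces of a triple are exactly independent.

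Conversely, take a realization. Adding or removing $o(n)$ dimensions from its spaces preserves (5) and (6). We may therefore assume that $A_1,A_2,A_3$ are independent and have a common dimension $d=2n+o(n)$. Replace $A_{a_{ij}}$ by its intersection with $A_i\oplus A_j$, and then by a complement of the sum of its intersections with $A_i$ and $A_j$. By (5) and (6), this removes $o(n)$ dimensions. The result is the graph of an injective partial map. Adding $o(n)$ dimensions extends it to $A_{ij}(M_{a,ij})$ with $M_{a,ij}$ invertible.

Choose bases so that $M_{\iota,12}=M_{\iota,23}=I$. By (7), the relations $a\iota=a$ and $\iota a=a$ show that $M_{a,12},M_{a,23},M_{a,13}$ differ by matrices of rank $o(n)$. Consider the group of sequences of invertible matrices, modulo the normal subgroup of sequences with ${\rm Rank}(M-I)=o(n)$. By (7), the assignment $a\mapsto M_{a,12}$ defines a homomorphism from $\mathsf G$ to this group. Since ${\rm Rank}(M_{w,12}-I)\ge n-o(n)$, the image of $w$ is nontrivial. ∎

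## V. Targets of Fixed Rank

We now encode a configuration in the access pattern alone. A node that observes a single source confines that source to one fiber of its encoder. These fibers will play the role of the spaces $A_e$.

### A. The network

We first define a network $\Sigma^{(2)}(\mathfrak P)$ for rank two. Add a new symbol $0$ to $P$. Put $w_0=6$, and $w_e=2$ for $e\in P$. For each $e\in P\cup\{0\}$, introduce a source $\mathbf x_e$ and two nodes that observe it:

- a *carrier* of weight $w_e$;
- a *helper* of weight $6-w_e$, which observes nothing else.

A *test* $\tau=(S,d,b)$ has $S\subseteq P\cup\{0\}$ and $d\in\{1,2\}$. It introduces $d$ new sources and a new helper of weight $6d-b$ that observes only these sources. The new sources are also observed by the carriers in $S$. We use the tests
$$(\{e\},2,2)\ \ (e\in P),\qquad(D,1,2)\ \ (D\in\mathcal D),\qquad(S\cup\{0\},2,6+\beta(S))\ \ (S\in\mathcal S).\tag{8}$$

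For $k\ge3$, the network $\Sigma^{(k)}(\mathfrak P)$ has $k-2$ further sources and one further node, of weight $6(k-2)$. This node observes all sources, and no other node observes the further sources.

**Definition 3.** A rank-two target for $\Sigma^{(2)}(\mathfrak P)$ is *admissible* if its columns are nonzero and the following hold.

1) No $\mathbf t_e$ with $e\in P$ is parallel to $\mathbf t_0$ or to the column of a test with $d=1$.

2) For each triple $D$, the columns $\mathbf t_e$, $e\in D$, are not all parallel.

3) The two columns of each test with $d=2$ are independent.

Every rank-two MDS target is admissible.

**Theorem 4.** *Let $\Sigma=\Sigma^{(k)}(\mathfrak P)$ with $k\ge2$. Let $T$ be a rank-$k$ MDS target over $\mathbb F_q$ or, if $k=2$, any admissible target. Then $\overline C\le6$, and*
$$C_{\rm lin}(T,\Sigma)=6\iff\mathfrak P\text{ is realizable over }\mathbb F_q.$$
*If $q$ is prime, these statements are also equivalent to $C(T,\Sigma)=6$.*

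Until the proof of Theorem 4, let $k=2$ and let $T$ be admissible. Given subspaces $A_e\subseteq\mathbb F_q^\ell$ for $e\in P$, put $A_0=\mathbb F_q^\ell$ and $V_e=\mathbf t_e\otimes A_e$. For a test $\tau$, let $L_\tau$ be the span of its columns tensored with $\mathbb F_q^\ell$. If $d=2$, then $L_\tau$ is the whole space.

Apply a nonzero functional on $\mathbb F_q^2$ that vanishes on the column of a test $\tau=(D,1,2)$, or one that vanishes on $\mathbf t_0$. By condition 1) of Definition 3, we obtain
$$\dim(V_D\cap L_\tau)=\dim V_D-\dim A_D,\qquad\dim V_{S\cup\{0\}}=\ell+\dim A_S\quad(S\subseteq P).\tag{9}$$
Both directions of the proof pass through the condition
$$\dim(V_S\cap L_\tau)\ge bn-o(n)\qquad\text{for every test }\tau=(S,d,b).\tag{10}$$

### B. Achievability

**Lemma 6.** *If $\mathfrak P$ is realizable over $\mathbb F_q$, then $C_{\rm lin}(T,\Sigma^{(2)}(\mathfrak P))\ge6$.*

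*Proof:* Take a realization and identify $A_P$ with $\mathbb F_q^\ell$, so that $\ell=6n+o(n)$. For the first and third families in (8), condition (10) follows from (6) and (9).

Let $D=\{e,e',e''\}$ be a triple. By condition 2) of Definition 3, one of its columns, say $\mathbf t_e$, is parallel to neither of the others. A nonzero functional vanishing on $\mathbf t_e$ maps $V_D$ onto $A_{e'}+A_{e''}$, with a kernel containing $V_e$. Thus $\dim V_D\ge6n-o(n)$. Now (5) and (9) give (10) for the second family.

Assign $V_e$ to carrier $e$, and a complement of $V_e$ in $\mathbf t_e\otimes\mathbb F_q^\ell$ to its helper. To the helper of a test $\tau=(S,d,b)$, assign a complement of $V_S\cap L_\tau$ in $L_\tau$. These spaces satisfy (2). Each node of weight $w$ receives a space of dimension at most $wn+o(n)$, so Lemma 1 applies. ∎

### C. The converse

To cover larger ranks as well, we allow the sink a short list of candidate values.

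**Lemma 7.** *Consider a sequence of encoders for $\Sigma^{(2)}(\mathfrak P)$ with $\ell=6n$, in which each node of weight $w$ sends at most $wn+o(n)$ symbols. Suppose that every tuple of messages is consistent with at most $q^{o(n)}$ values of the target. If $q$ is prime, or if the encoders are linear, then $\mathfrak P$ is realizable over $\mathbb F_q$.*

*Proof:* Choose a largest fiber of each helper, taking the kernel if the encoders are linear. This gives sets $\mathcal A_e\subseteq\mathbb F_q^\ell$ with $|\mathcal A_e|\ge q^{w_en-o(n)}$. For a test $\tau=(S,d,b)$, identify the values of its sources with their contribution $\sum_j\mathbf t_j\otimes\mathbf x_j\in L_\tau$ to the target. This identification is bijective. The chosen fiber becomes a set $\mathcal B_\tau\subseteq L_\tau$ of size at least $q^{bn-o(n)}$.

*Step 1: the fibers are close to subspaces.* Let $e\in P$ and $\tau=(\{e\},2,2)$. Vary $\mathbf x_e$ in $\mathcal A_e$ and the sources of $\tau$ in $\mathcal B_\tau$, and fix all other sources. Only the message of carrier $e$ can change. Therefore
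$$|\mathbf t_e\otimes\mathcal A_e+\mathcal B_\tau|\le q^{2n+o(n)}.$$
If $q$ is prime, Lemma 2 lets us shrink $\mathcal A_e$ so that it still has $q^{2n-o(n)}$ elements and lies in a coset of a subspace $A_e$ of dimension $2n+o(n)$. For linear encoders, $A_e=\mathcal A_e$ already has these properties. Define $A_0$ and the spaces $V_e$ as above.

*Step 2: the subspaces satisfy (10).* Fix a test $\tau=(S,d,b)$. Let $X_e$ be uniform on $\mathcal A_e$ for $e\in S$, and let the sources of $\tau$ take a uniform value $\Xi\in\mathcal B_\tau$. Take these variables independent, and fix all other sources. Only the carrier messages $Y=(Y_e)_{e\in S}$ can vary, and
$$H(Y)\le\sum_{e\in S}w_en+o(n).$$

For fixed $\Xi$, the message $Y_e$ is a function of $X_e$ alone. Changing $X_e$ within $\mathcal A_e$ changes the target injectively and affects no message other than $Y_e$. This function is therefore at most $q^{o(n)}$-to-one. It follows that
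$$H(Y\mid\Xi)=\sum_{e\in S}H(Y_e\mid\Xi)\ge\sum_{e\in S}w_en-o(n),$$
and hence $I(Y;\Xi)=o(n)$.

Let $\overline\Xi$ be the class of $\Xi$ modulo $V_S$. Each $X_e$ lies in one coset of $A_e$, so the target modulo $V_S$ equals $\overline\Xi$ plus a constant. Thus $H(\overline\Xi\mid Y)=o(n)$, and
$$H(\overline\Xi)\le I(\Xi;Y)+H(\overline\Xi\mid Y)=o(n).$$
Given $\overline\Xi$, the variable $\Xi$ lies in a coset of $V_S\cap L_\tau$. Consequently,
$$bn-o(n)\le H(\Xi)\le\dim(V_S\cap L_\tau)+o(n).$$

*Step 3: the subspaces realize $\mathfrak P$.* For a triple $D$, we have $\dim V_D\le6n+o(n)$. Then (9) and (10) give $\dim A_D\le4n+o(n)$. For $S\in\mathcal S$, they give $\dim A_S\ge\beta(S)n-o(n)$. Finally, $\dim A_P\le\ell=6n$. ∎

*Proof of Theorem 4:* For $k=2$, the nodes observing $\mathbf x_0$ have total weight $6$, so $\overline C\le6$. The equivalences follow from Lemmas 1, 6 and 7.

Let $k\ge3$. The cut at the $k-2$ further sources gives $\overline C\le6$. Let $U$ be the span of their columns. The images of the remaining columns in $\mathbb F_q^k/U$ form a rank-two MDS target $\overline T$.

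Given spaces satisfying (2) for $\overline T$, lift them to spaces of the same dimensions in $\mathbb F_q^k\otimes\mathbb F_q^\ell$. Assign $U\otimes\mathbb F_q^\ell$ to the further node. Then (2) holds for $T$, so the construction in Lemma 6 gives achievability.

For the converse, take the codes of Lemma 1. Suppose that some messages of the original nodes are consistent with $M$ values of the target $\overline T$. Varying the further sources produces at least $Mq^{(k-2)\ell}$ values of the target $T$ without changing those messages. The further node must distinguish these values, and it has at most $q^{(k-2)\ell+o(n)}$ messages. Hence $M\le q^{o(n)}$, and Lemma 7 applies to $\overline T$. ∎

## VI. Targets of Corank Three

In corank three, a kernel space is a subspace $N\subseteq\mathbb F_q^3\otimes\mathbb F_q^\ell$. We place the incidences of a configuration on a planar grid and encode the configuration in the parts of $N$ that lie over the grid points.

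### A. The network and the target

Assume that every point of $\mathfrak P$ lies in at least two triples, and that $q\ge\max\{|P|,|\mathcal D|\}$. Let
$$\Pi\triangleq\{(e,D):e\in D\in\mathcal D\},\qquad\nu\triangleq2|\Pi|,\qquad R\triangleq\nu-6.$$
The elements of $\Pi$ are called *flags*. Let $\Pi_e$ be the set of flags with point $e$, let $\Pi^D$ be the three flags with triple $D$, and let $\Pi_S=\bigcup_{e\in S}\Pi_e$.

Choose distinct elements $\alpha_e\in\mathbb F_q$ and distinct elements $\gamma_D\in\mathbb F_q$. For $f=(e,D)$, put $\mathbf p_f=(1,\alpha_e,\gamma_D)$. Define linear maps on $\mathbb F_q^3$ by
$$\pi_0\mathbf z=z_1,\qquad\pi_e\mathbf z=z_2-\alpha_ez_1,\qquad\pi_D\mathbf z=z_3-\gamma_Dz_1,\qquad\pi_f=(\pi_e,\pi_D).$$
We use the same symbols for their extensions to $\mathbb F_q^3\otimes\mathbb F_q^\ell$. Thus $\ker\pi_f=\mathbf p_f\otimes\mathbb F_q^\ell$. The number of components of a map $\pi$ is denoted by $|\pi|$.

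The network has three *base sources*, written jointly as $\mathbf u$. A *$\pi$-group* is a tuple $\xi$ of $|\pi|$ new sources for which the sink must compute $\xi-\pi\mathbf u$. The target consists of these differences for all groups introduced below, so it has corank three. Write $\widehat{\mathbf v}$ for the input with $\mathbf u=\mathbf v$ and target value zero.

A *base node* of weight $3R-\nu$ observes $\mathbf u$. All other nodes belong to tests of two kinds.

A *projection test* $(\pi,b)$ has one $\pi$-group $\xi$ and two nodes. One observes $\xi$ and has weight $|\pi|R-b$. The other observes $\xi$ and $\mathbf u$ and has weight $b$. We use
$$({\rm id},\nu),\qquad(\pi_f,\nu-2),\qquad(\pi_e,R-2|\Pi_e|+2),\qquad(\pi_D,R-2)\tag{11}$$
for all flags $f$, points $e$ and triples $D$.

A *chain test* $(J,\eta)$ has $J=\{f_1,\dots,f_h\}\subseteq\Pi$. Put $\kappa_i=\pi_{f_i}$ for $i\in[h]$, and $\kappa_{h+1}=\pi_0$. The test has a $\kappa_i$-group $\xi_i$ for each $i\in[h+1]$, and the following nodes.

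| Node | Observes | Weight |
|---|---|---|
| opening node | $\mathbf u,\xi_1$ | $2R$ |
| link $i$, for $i\in[h]$ | $\xi_i,\xi_{i+1}$ | $\lvert\kappa_{i+1}\rvert R-2$ |
| closing node | $\xi_{h+1},\mathbf u$ | $2h-\eta$ |
| final node | $\mathbf u,\xi_1,\dots,\xi_{h+1}$ | $\eta$ |

We use
$$(\Pi,6),\qquad(\Pi\setminus\{f\},4),\qquad(\Pi\setminus\Pi_S,6-\beta(S))\tag{12}$$
for all flags $f$ and all $S\in\mathcal S\setminus\{P\}$.

Since $|\Pi|\ge3|\Pi_e|\ge6$ for every $e$, all weights are nonnegative and every source is observed by a node of positive weight. The total weight of a test is $R$ times the number of its new sources. The total weight of the network is therefore $sR-\nu$.

**Theorem 5.** *Under the assumptions above, this instance satisfies $C_{\rm lin}\ge R$ if and only if $\mathfrak P$ is realizable over $\mathbb F_q$. If $q$ is prime, these statements are also equivalent to $C\ge R$.*

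### B. Kernel spaces that pass the tests

For $N\subseteq\mathbb F_q^3\otimes\mathbb F_q^\ell$, define subspaces $U_f\subseteq\mathbb F_q^\ell$ and their nullities by
$$N\cap\ker\pi_f=\mathbf p_f\otimes U_f,\qquad{\rm null}(J)\triangleq\sum_{f\in J}\dim U_f-\dim U_J .$$

**Definition 4.** A sequence of such spaces is *good* if $\ell=Rn+o(n)$ and $\dim N=\nu n+o(n)$, and if
$$\dim\pi N\le bn+o(n),\qquad{\rm null}(J)\le\eta n+o(n)$$
for all tests $(\pi,b)$ in (11) and $(J,\eta)$ in (12).

In a good sequence, $\dim U_f=\dim N-\dim\pi_fN\ge2n-o(n)$. The test $(\Pi,6)$ gives $\sum_f\dim U_f\le\dim U_\Pi+6n+o(n)\le\nu n+o(n)$. Hence
$$\dim U_f=2n+o(n),\qquad\dim U_\Pi=Rn+o(n).\tag{13}$$

**Lemma 8.** *A good sequence exists if and only if $\mathfrak P$ is realizable over $\mathbb F_q$.*

*Proof:* For any spaces $U_f$ satisfying (13), consider the relation space
$$\mathscr R\triangleq\Big\{(\mathbf a_f)\in\bigoplus_fU_f:\sum_f\mathbf a_f=0\Big\}.$$
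It has dimension $6n+o(n)$. Let $A(J)\subseteq\mathscr R^*$ consist of the functionals that depend only on the components in $J$. Then $A(J)=\sum_{f\in J}A(\{f\})$, and
$$\dim A(J)={\rm null}(\Pi)-{\rm null}(\Pi\setminus J)=(2|J|-R)n+\dim U_{\Pi\setminus J}+o(n).\tag{14}$$

Suppose first that $N$ is good, and put $A_e=A(\Pi_e)$. Then $A_P=\mathscr R^*$. By (12) and (14), condition (6) holds, and $\dim A(\{f\})\ge2n-o(n)$ for every flag.

We have $\pi_e\mathbf p_f\ne0$ for $f\notin\Pi_e$, and $\pi_D\mathbf p_f\ne0$ for $f\notin\Pi^D$. Therefore
$$U_{\Pi\setminus\Pi_e}\subseteq\pi_eN,\qquad U_{\Pi\setminus\Pi^D}\subseteq\pi_DN.\tag{15}$$
Now (11) and (14) give $\dim A_e\le2n+o(n)$ and $\dim A(\Pi^D)\le4n+o(n)$. In particular, $A(\{(e,D)\})$ has codimension $o(n)$ in $A_e$. Hence $\dim A_D\le4n+o(n)$, which proves (5).

Conversely, take a realization $(A_e)$ and put $M=\bigoplus_{(e,D)\in\Pi}A_e^*$. Restriction embeds $A_P^*$ in $M$. Call its image $\mathscr R_0$, and identify $M/\mathscr R_0$ with $\mathbb F_q^\ell$, so that $\ell=Rn+o(n)$. In an element of $\mathscr R_0$, the components indexed by any one $\Pi_e$ are equal. Since $|\Pi_e|\ge2$, each summand of $M$ injects into $M/\mathscr R_0$. Writing brackets for classes modulo $\mathscr R_0$, define
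$$\theta(\mathbf a)=\sum_{f\in\Pi}\mathbf p_f\otimes[\mathbf a_f],\qquad N=\theta(M).$$

We claim that $\pi_f\theta(\mathbf a)=0$ forces $\mathbf a$ to be supported on $f=(e,D)$. Indeed, both tuples
$$\big((\alpha_{e'}-\alpha_e)\mathbf a_{(e',D')}\big)_{(e',D')},\qquad\big((\gamma_{D'}-\gamma_D)\mathbf a_{(e',D')}\big)_{(e',D')}$$
then lie in $\mathscr R_0$. For $e'\ne e$, the first shows that $\mathbf a_{(e',D')}$ does not depend on $D'$. The second forces this common value to be zero, because $e'$ lies in two triples. For $e'=e$, the components of the second tuple are equal and one of them is zero. Thus $\mathbf a_{(e,D')}=0$ for $D'\ne D$, which proves the claim.

It follows that $\theta$ is injective and that $U_f$ is the image of the $f$-th summand of $M$. Hence $\dim N=\nu n+o(n)$, condition (13) holds, and the relation space is $\mathscr R_0\cong A_P^*$. Under this identification, $A(J)$ is the sum of the $A_e$ over the points that occur in $J$. The first equality in (14) gives the bounds for all chain tests. The tests ${\rm id}$ and $\pi_f$ hold by the dimensions of $N$ and $U_f$. The inclusions (15) are now equalities, so (14) gives the remaining projection bounds. ∎

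### C. Achievability and converse

For a chain test, write $Z_i=\mathbf p_{f_i}\otimes U_{f_i}$. Since $\kappa_{i+1}\mathbf p_{f_i}\ne0$, the map $\kappa_{i+1}$ is injective on $Z_i$.

**Lemma 9.** *If a good sequence exists, then $C_{\rm lin}\ge R$.*

*Proof:* The base node sends $\mathbf u$ modulo $N$. For each test, we give linear messages with two properties. They vanish on $\widehat{\mathbf v}$ for all $\mathbf v\in N$. When $\mathbf u=0$, they vanish only if all groups of the test are zero. The kernel of the resulting code is then $\{\widehat{\mathbf v}:\mathbf v\in N\}$, so the code is valid by Theorem 1.

For a projection test $(\pi,b)$, choose a space $Q\supseteq\pi N$ of dimension $bn+o(n)$ and a linear projection onto $Q$. The first node sends $\xi$ modulo $Q$. The second sends the projection of $\xi-\pi\mathbf u$. Both properties hold.

For a chain test, choose linear maps $\sigma_i:\mathbb F_q^{2\ell}\to N$ such that $\sigma_i\kappa_i\mathbf v-\mathbf v\in Z_i$ for all $\mathbf v\in N$. They exist because $Z_i=N\cap\ker\kappa_i$. The opening node sends $\xi_1-\kappa_1\mathbf u$, and link $i$ sends
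$$\xi_{i+1}-\kappa_{i+1}\sigma_i\xi_i\quad\text{modulo }\kappa_{i+1}Z_i .$$
These messages vanish on $\widehat{\mathbf v}$ for $\mathbf v\in N$. By (13), link $i$ sends $(|\kappa_{i+1}|R-2)n+o(n)$ symbols.

When $\mathbf u=0$, induction on $i$ shows that these messages vanish exactly on the space $\mathscr X$ of tuples
$$\xi_i=\kappa_i(\mathbf z_1+\dots+\mathbf z_{i-1}),\qquad i\in[h+1],\quad\mathbf z_t\in Z_t .$$
We have $\dim\mathscr X\le2hn+o(n)$. On $\mathscr X$, the component $\xi_{h+1}$ ranges over $U_J$, and $\dim U_J\ge(2h-\eta)n-o(n)$. Choose $(2h-\eta)n-o(n)$ linear forms in $\xi_{h+1}$ that are independent on $\mathscr X$. At most $\eta n+o(n)$ further forms in $\xi_1,\dots,\xi_{h+1}$ complete them to a basis of $\mathscr X^*$. The closing node and the final node send these two sets of forms, evaluated at the differences $\xi_i-\kappa_i\mathbf u$. Both properties now hold.

Every node of weight $w$ sends at most $wn+o(n)$ symbols, so Lemma 1 applies. ∎

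**Lemma 10.** *If $C_{\rm lin}\ge R$, or if $q$ is prime and $C\ge R$, then a good sequence exists.*

*Proof:* Take the codes of Lemma 1. The total weight is $sR-\nu$, so some tuple $\mathbf y$ of messages is produced by at least $q^{\nu n-o(n)}$ inputs. For a linear code, take $\mathbf y=0$. Translating the sources by a fixed input preserves validity, so we may assume that these inputs have target value zero. They are then the inputs $\widehat{\mathbf v}$ for $\mathbf v$ in a set $\mathcal F\subseteq\mathbb F_q^3\otimes\mathbb F_q^\ell$.

Consider a projection test $(\pi,b)$ and $\mathbf v,\mathbf v'\in\mathcal F$. In $\widehat{\mathbf v}$, replace the group of this test by $\pi\mathbf v'$. Every node, except possibly the one observing both this group and $\mathbf u$, still sends its part of $\mathbf y$. The sink recovers $\pi(\mathbf v'-\mathbf v)$. Hence
$$|\pi(\mathcal F-\mathcal F)|\le q^{bn+o(n)}.\tag{16}$$

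If $q$ is prime, apply Lemma 2 to $\mathcal F$ and $-\mathcal F$, using the test $({\rm id},\nu)$. After shrinking, $\mathcal F$ has $q^{\nu n-o(n)}$ elements and lies in a coset of a subspace $N$ of dimension $\nu n+o(n)$. For a linear code, take $N=\mathcal F$. In both cases,
$$|\pi\mathcal F|\ge\frac{|\mathcal F|}{|N\cap\ker\pi|}\ge q^{\dim\pi N-o(n)}.$$
Together with (16), this gives all projection bounds.

Now consider a chain test $(J,\eta)$. Let $\mathbf v_0$ be uniform on $\mathcal F$. For $i\in[h]$, choose $\mathbf v_i$ uniformly among the elements of $\mathcal F$ with $\kappa_i\mathbf v_i=\kappa_i\mathbf v_{i-1}$. Each $\mathbf v_i$ is uniform on $\mathcal F$, and $\mathbf v_i-\mathbf v_{i-1}\in Z_i$. By the Markov property,
$$H(\mathbf v_1,\dots,\mathbf v_h\mid\mathbf v_0)\ge\sum_{i=1}^h\big(\log|\mathcal F|-\dim\kappa_iN\big)\ge\sum_{f\in J}\dim U_f-o(n).\tag{17}$$

In the input $\widehat{\mathbf v}_0$, replace each $\xi_i$ of this test by $\kappa_i\mathbf v_{i-1}$. Link $i$ then observes the same values as under $\widehat{\mathbf v}_i$. The opening node and all nodes outside the test observe the same values as under $\widehat{\mathbf v}_0$. All these nodes therefore send their parts of $\mathbf y$.

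Given $\mathbf v_0$, the message of the closing node is determined by $\pi_0\mathbf v_h\in\pi_0\mathbf v_0+U_J$. The final node sends at most $\eta n+o(n)$ symbols. The output of the sink, together with $\mathbf v_0$, determines all $\xi_i$. It then determines $\mathbf v_1,\dots,\mathbf v_h$ in turn, because $\kappa_{i+1}$ is injective on $Z_i$. Thus the entropy in (17) is at most $\dim U_J+\eta n+o(n)$. This proves ${\rm null}(J)\le\eta n+o(n)$. ∎

Lemmas 8–10 together prove Theorem 5.

## VII. The Classification

The *threshold problem* has as input a finite field, a target $T$, an access system $\Sigma$ and a positive integer $R$. It asks whether $C_{\rm lin}(T,\Sigma)\ge R$.

**Theorem 6.**

1) *For targets of a fixed rank $k\ge1$, the threshold problem is decidable if and only if $k=1$.*

2) *For targets of a fixed corank $c\ge0$, it is decidable if and only if $c\le2$.*

3) *For MDS targets of any fixed rank $k\ge2$, and also for rank-two targets over $\mathbb F_2$, it is undecidable whether $C_{\rm lin}=\overline C$.*

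*The decidable cases can be solved in polynomial time. The undecidable cases remain undecidable over prime fields, and there they also remain undecidable with $C$ in place of $C_{\rm lin}$.*

*Proof:* In rank one, linear codes achieve the cut-set bound [2], [5], which is the minimum of $|\Gamma(j)|$ over the nonzero columns. Corank at most two is covered by Theorem 3 and Remark 2.

Given a word $w$ and $k\ge2$, form $\Sigma^{(k)}(\mathfrak P_w)$. Choose a prime $q\ge s$ and a Vandermonde target. By Lemma 5 and Theorem 4,
$$w\ne1\iff C_{\rm lin}=6\iff C=6.\tag{18}$$
Over $\mathbb F_2$, let $\mathbf t_e$ be $(1,0)^T$ or $(0,1)^T$ according to the color of $e$ in Lemma 5. Use $(1,1)^T$ for $\mathbf t_0$ and for the tests with $d=1$, and the two unit vectors for the tests with $d=2$. This target is admissible, so (18) holds again. This proves 1).

The bound $\overline C\le6$ is computable. Either capacity equals $6$ exactly when it equals $\overline C$ and $\overline C=6$. This proves 3).

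For corank three, apply Theorem 5 to $\mathfrak P_w$ over a sufficiently large prime field. For larger corank, duplicate sources as in Remark 2. This completes the proof of 2). ∎

Capacities that no code attains are known for general networks [14]. They already occur when one sink computes two linear forms through one layer of encoders.

**Corollary 1.** *There is a rank-two instance over $\mathbb F_2$ with $C_{\rm lin}=C=\overline C=6$ for which no code, linear or nonlinear, has rate $6$. There is also such an instance with an MDS target over a prime field. In particular, the supremum over row spaces in [1, Corollary 3] need not be attained.*

*Proof:* Consider either family of rank-two instances in (18). Suppose that a code of rate $6$ existed whenever $w\ne1$. Given $w$, enumerate in parallel all codes of rate $6$ and all derivations of $w=1$. The validity of a code can be checked in finite time, and exactly one of the two enumerations would succeed. This would decide the word problem of $\mathsf G$. ∎

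**Remark 3.** For linear codes, the converse arguments in Lemma 5 and Theorem 4 remain valid when the field and the MDS target vary along the sequence. If $w=1$, the linear capacity is therefore bounded away from $6$ uniformly over all fields and all MDS targets. A uniformly random target is MDS with probability tending to one as $q\to\infty$. Thus the linear problem stays undecidable in the large-field limit, with one random demand matrix applied to all $\ell$ instances.

## VIII. Conclusion

For arbitrary access systems, the linear capacity can be computed in polynomial time in rank one and in corank at most two. For every other fixed rank or corank, no algorithm can compare it with a given integer. The row-space optimization of [1] therefore has no general effective solution, even for MDS targets of rank two. Over prime fields, the same obstruction applies to the zero-error capacity itself.

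Several questions remain. Our undecidability results concern exact thresholds and do not exclude approximation algorithms. Theorem 3 concerns linear codes only, and we have not determined the nonlinear capacity in corank two. The corank-three reduction uses non-MDS targets and growing fields, and we do not know whether either feature can be removed. Finally, our nonlinear converses assume a prime field, because over an extension field Theorem 2 yields only subspaces over the prime subfield.
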